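\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}

\newtheorem{prop}{Proposition}
\newtheorem{condition}{Condition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\Var}{\operatorname{Var}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bmm}{\mathbf{m}}
\newcommand{\bX}{\mathbf{X}}

\begin{document}

\begin{center}
\Large\bf A Short Route to Asymptotic Validity: Sensitivity Analysis for Matched Studies with Treatment Doses Under a Lindeberg Condition
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Sensitivity analyses for matched studies often divide a sum of independent terms by a regression-assisted standard error. Zhang and Heng (2024) showed that such procedures are asymptotically valid when the treatment has doses. We give a short proof based on one observation: with $L$ regressors, the matrix that defines the variance estimator has unit diagonal and no eigenvalue above $L+1$. A single second-moment calculation then replaces the asymptotic analysis of the regression. Under a Lindeberg condition, with $L$ bounded or subject to a growth condition, we obtain type-I error control for their sharp-null test at levels $\alpha\le1/2$, and at all levels if no single matched set has a non-negligible mean. The same argument gives their confidence interval and, for $\alpha\le 1/2$, their two weak-null tests, the second under their additional condition on effect heterogeneity. We use the same weights in the statistic and in its standard error. Examples show that neither this requirement nor the restriction on $\alpha$ for weak nulls can be dropped.
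\end{abstract}

\section{Introduction: Background and Contributions}

A matched observational study can be analyzed like a randomized experiment if matching has removed all confounding. A sensitivity analysis asks whether the conclusion survives a bounded amount of hidden bias. For treatments with doses, \citet{rosenbaum1989} proposed a model for this bias, and \citet{zhang2024} developed inference under it for matched sets of any size. Their Theorem~1 states that a studentized test of Fisher's sharp null is asymptotically valid. Their Theorems~2--4 are companion results for Neyman-type weak nulls.

Each of these results needs a bound on an expectation and control of a variance estimator $S^2(Q)$, computed from a regression on a matrix $Q$ of covariates. The second task is the substantial one. \citet[Theorem~2]{fogarty2018}, who introduced the estimator, identifies its probability limit. For this he assumes bounded fourth moments of outcomes and covariates, convergence of several population moments, and an invertible limiting Gram matrix. \citet[Appendix~D]{fogarty2023} appeals to that argument for sensitivity analysis, and \citet[Lemma~S5]{zhu2023} also proceed by finding the limit. Closest in spirit to our work are \citet[Theorems~3.1 and~3.2]{bai2026}, who ask only that a variance estimator be close to its own expectation. They verify this for graph-Laplacian estimators of bounded degree, a class that does not contain $S^2(Q)$ for general $Q$.

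We make three contributions.
\begin{itemize}
\item We show that $S^2(Q)$ is close to its expectation using a trace argument and one second-moment calculation (\textbf{Contribution 1}). The proof inverts no Gram matrix, needs no law of large numbers for covariate cross-moments, and does not require leverages to vanish. If $Q$ has a bounded number of columns, we assume nothing about its entries except that they are nonrandom and $S^2(Q)$ is defined. See Table~\ref{tab}.

\item We deduce the sharp-null theorem in Section~\ref{sec:sharp} and its three companions in Section~\ref{sec:weak}, each in a few lines (\textbf{Contribution 2}). Our theorems are numbered as in \citet{zhang2024}. We assume a Lindeberg condition, a growth condition that is automatic when $Q$ has a bounded number of columns, and, for the sharp null at levels above $1/2$, negligible individual means. Theorem~\ref{thm4} retains the extra condition of the original. The only limit theorem we quote is the Lindeberg--Feller theorem.

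\item We correct the original statements in three places where a literal reading is false (\textbf{Contribution 3}). The statistic and its standard error must use the same weights. The weak-null tests require $\alpha\le1/2$. The bound on the worst-case $p$-value must be understood as type-I error control, which is how \citet{zhang2024} formalize it.
\end{itemize}

\begin{table}[ht]
\centering\small
\caption{Scope of some arguments for the consistency of conservative variance estimators.}
\label{tab}
\smallskip
\begin{tabular}{lcc}
\toprule
 & Covers $S^2(Q)$ & Assumes no limits of\\
 & with covariates & population moments\\
\midrule
\citet[Theorem 2]{fogarty2018} & \checkmark & $\times$\\
\citet[Lemma S5]{zhu2023} & \checkmark & $\times$\\
\citet[Theorem 3.2]{bai2026} & $\times$ & \checkmark\\
Lemma~\ref{lem:ratio} below & \checkmark & \checkmark\\
\bottomrule
\end{tabular}
\end{table}

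The procedures and the expectation bounds are due to \citet{zhang2024}, building for weak nulls on \citet{fogarty2020,fogarty2023}. We reprove the bounds so that the paper is self-contained. Zhang and Heng place their regularity conditions and proofs in a supplement that was not available to us. Our comparisons of conditions and proofs are therefore with the works in Table~\ref{tab}; see Remark~\ref{rem:conditions}. Appendix~A contains the proofs and Appendix~B the counterexamples.

\section{Review}

\subsection{Dose Assignments and the Sensitivity Model}

There are $I$ matched sets, of sizes $n_1,\dots,n_I$, and $N=\sum_i n_i$. Set $i$ has doses $z_{i(1)}\le\dots\le z_{i(n_i)}$, and $r_{ij}^{(k)}$ is the potential outcome of its $j$th subject at dose $z_{i(k)}$. A random permutation $\pi_i$ of $\{1,\dots,n_i\}$ gives this subject the dose $Z_{ij}=z_{i(\pi_i(j))}$ and the outcome $R_{ij}=r_{ij}^{(\pi_i(j))}$. As in \citet{zhang2024}, tied doses keep distinct labels.

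Fix $\Gamma=\exp(\gamma)\ge1$. In the Rosenbaum model, the $\pi_i$ are independent and
\begin{equation}\label{eq:model}
p_{i\pi}:=P_{\bu}(\pi_i=\pi)\ \propto\ \exp\Big(\gamma\sum_{j=1}^{n_i}z_{i(\pi(j))}u_{ij}\Big)
\end{equation}
for some unmeasured $\bu=(u_{ij})\in[0,1]^N$. At $\gamma=0$ each $\pi_i$ is uniform. All probabilities are conditional on the ordered doses, covariates, potential outcomes and $\bu$, and all of these may change with $I$. Limits are taken as $I\to\infty$. We write $y_+=\max(y,0)$ and $y_-=\max(-y,0)$.

\subsection{Studentized Sums over Matched Sets}

Each procedure below is specified by contributions $\bX=(X_1,\dots,X_I)^T$, where $X_i$ is a function of $\pi_i$. The $X_i$ are therefore independent and take finitely many values. Let $Q$ be a nonrandom $I\times L$ matrix of rank $L<I$, and let $H_Q$ be the orthogonal projection onto its column space. For the estimator to be defined, the leverages $h_{Q,ii}$, the diagonal entries of $H_Q$, must be less than one. With $\mathcal I$ the identity matrix, put
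\[
M=\mathcal I-H_Q,\qquad D=\operatorname{diag}\{(1-h_{Q,ii})^{-1/2}\},\qquad A=DMD .
\]
The statistic, its variance estimator and its $p$-value are
\begin{equation}\label{eq:stat}
V=\sum_{i=1}^I X_i,\qquad S^2=S^2(Q)=\bX^TA\bX,\qquad \overline p=1-\Phi(V/S),
\end{equation}
where $\Phi$ is the standard normal distribution function and $\overline p=1$ if $S=0$. When $X_i$ is $n_i/N$ times a set-level statistic, $S^2$ is exactly the estimator of \citet{fogarty2018} and \citet{zhang2024}.

\section{Validity of the Sensitivity Analysis for Fisher's Sharp Null}\label{sec:sharp}

\subsection{A General Result for Studentized Sums}

Write $m_i=EX_i$, $\bmm=(m_1,\dots,m_I)^T$, $e_i=X_i-m_i$, $\sigma_i^2=\Var X_i$ and $s^2=\sum_i\sigma_i^2$. The matrix $Q$ enters our conditions only through
\[
\kappa=\min\big\{L+1,\ (1-\max_i h_{Q,ii})^{-1}\big\}.
\]

\begin{condition}[Lindeberg]\label{c1}
We have $s>0$ and, for every $\eta>0$,
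\[
\Lambda(\eta):=s^{-2}\sum_{i=1}^I E\big[e_i^2\,\mathbf 1\{|e_i|>\eta s\}\big]\to0 .
\]
\end{condition}

\begin{condition}[Growth of $Q$]\label{c2}
$\kappa\max_i\sigma_i^2/s^2\to0$.
\end{condition}

\begin{condition}[Negligible means; used only for $\alpha>1/2$]\label{c3}
$\kappa\max_i|m_i|/s\to0$.
\end{condition}

\begin{remark}\label{rem:conditions}
Since $\max_i\sigma_i^2/s^2\le\eta^2+\Lambda(\eta)$, Condition~\ref{c2} follows from Condition~\ref{c1} if $L$ is bounded, or if the leverages are bounded away from one. Moreover, all three conditions hold in the customary setting in which $L$ is fixed, $I^{-1}\sum_iE(IX_i)^4$ is bounded, and $I^{-1}\sum_i\Var(IX_i)$ is bounded away from zero \citep[compare][]{fogarty2018,zhu2023}. Indeed, there $b:=s^{-4}\sum_iEX_i^4=O(1/I)$, while $\Lambda(\eta)\le16b/\eta^2$ and $\max_im_i^4/s^4\le b$.
\end{remark}

A leverage near one makes an entry of $D$ very large. The first lemma shows that it cannot make $A$ large unless $L$ is large.

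\begin{lemma}\label{lem:eig}
The matrix $A$ is positive semidefinite, has unit diagonal, and has no eigenvalue greater than $\kappa$.
\end{lemma}

This is all that we need to know about the regression.

\begin{lemma}\label{lem:ratio}
Let $\tau^2=s^2+\bmm^TA\bmm$. Then $ES^2=\tau^2\ge s^2$. Under Conditions~\ref{c1} and~\ref{c2}, $S/\tau\to1$ in probability.
\end{lemma}

Neither $Is^2$ nor $I\tau^2$ has to converge, and $\tau/s$ may be unbounded. The central limit theorem now gives the following result.

\begin{prop}\label{prop}
Suppose Conditions~\ref{c1} and~\ref{c2} hold.
\begin{enumerate}
\item[(a)] For every $\alpha\in(0,1)$, $\liminf P\{|V-EV|\le\Phi^{-1}(1-\alpha/2)S\}\ge1-\alpha$.
\item[(b)] If $EV\le0$, then $\limsup P(\overline p\le\alpha)\le\alpha$ for every $\alpha\in(0,1/2]$.
\item[(c)] If every $m_i\le0$ and Condition~\ref{c3} holds, then $\limsup P(\overline p\le\alpha)\le\alpha$ for every $\alpha\in(0,1)$.
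\end{enumerate}
\end{prop}

Part (c) holds because means of one sign shift $V$ by more than they inflate $S$. A similar comparison underlies the asymptotic separability of \citet{gastwirth2000}.

\subsection{The Sharp-Null Theorem}

Fisher's sharp null $H_F$ says that $r_{ij}^{(k)}$ does not depend on $k$. Let $T_i=\sum_jq_{i1}(Z_{ij})q_{i2}(R_{ij})$, where the score functions are fixed under $H_F$, as dose ranks and outcome ranks are. Under $H_F$, the value $t_{i\pi}$ that $T_i$ takes when $\pi_i=\pi$ is known. Let $\mu_i^*$ be the maximum of $\sum_\pi \tilde p_\pi t_{i\pi}$ over probability vectors $\tilde p$ satisfying
\begin{equation}\label{eq:lp}
\tilde p_\pi\le \tilde p_{\pi'}\exp\Big\{\gamma\sum_j\big(z_{i(\pi(j))}-z_{i(\pi'(j))}\big)_+\Big\}\quad\text{for all }\pi,\pi'.
\end{equation}
This is the linear program of \citet{zhang2024}; their lower bounds on the ratios are \eqref{eq:lp} with $\pi$ and $\pi'$ interchanged. For any nonrandom weights $a_i>0$, let $\overline p_F$ be the $p$-value \eqref{eq:stat} with $X_i=a_i(T_i-\mu_i^*)$.

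\begin{theorem}\label{thm1}
Suppose that $H_F$ and model \eqref{eq:model} hold, with any $\bu$, and that these $X_i$ satisfy Conditions~\ref{c1} and~\ref{c2}. Then
\[
\limsup_{I\to\infty}P_{\bu}(\overline p_F\le\alpha)\le\alpha
\]
for every $\alpha\in(0,1/2]$. If Condition~\ref{c3} also holds, the same is true for every $\alpha\in(0,1)$.
\end{theorem}

Because $\bu$ may vary with $I$, the bound also holds for $\sup_{\bu}P_{\bu}(\overline p_F\le\alpha)$ whenever the conditions hold along every sequence of $\bu$.

\begin{remark}\label{rem:weights}
\citet{zhang2024} write $a_i=1/I$ in the numerator and $a_i=n_i/N$ in the variance estimator. These agree when the sets have equal sizes. Otherwise Theorem~\ref{thm1} covers either choice made in both places, and Example~\ref{ex1} shows that mixing them can be invalid. We also read the denominator $S_F^2(Q)$ in their definition of $\overline p_F$ as $S_F(Q)$, in line with their other tests, and write $\limsup$ because the limit need not exist.
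\end{remark}

\section{Validity of the Inference and Sensitivity Analyses for Neyman-Type Weak Nulls}\label{sec:weak}

\subsection{Estimands and Randomization Inference}

For prespecified functions $f_i^{(k)}$, let $c_i(j,k)=f_i^{(k)}(z_{i(k)},r_{ij}^{(k)})$. The estimands and set-level estimators of \citet{zhang2024} are
\[
\theta_i=\frac1{n_i}\sum_{j,k}c_i(j,k),\qquad \theta=\sum_{i}\frac{n_i}N\theta_i,\qquad V_{N,i}=\sum_jc_i(j,\pi_i(j)).
\]
Let $V_N$ and $S_N$ be given by \eqref{eq:stat} with $X_i=(n_i/N)V_{N,i}$.

\begin{theorem}\label{thm2}
Suppose that model \eqref{eq:model} holds with $\gamma=0$ and that these $X_i$ satisfy Conditions~\ref{c1} and~\ref{c2}. Then, for every $\alpha\in(0,1)$,
\[
\liminf_{I\to\infty}P\{|V_N-\theta|\le\Phi^{-1}(1-\alpha/2)S_N\}\ge1-\alpha .
\]
\end{theorem}

\subsection{Two Sensitivity Analyses}

Let $l_{\Gamma,i}>0$ and $h_{\Gamma,i}$ be the minimum and maximum of $p_{i\pi}$ over $\pi$ and $\bu$, and let $\Gamma_i^*=h_{\Gamma,i}/l_{\Gamma,i}$. The first test of $\theta=\theta_0$ uses the $p$-value $\overline p_N$ given by \eqref{eq:stat} with
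\begin{equation}\label{eq:XN}
X_i=\frac{n_i}{N}\cdot\frac{1+\Gamma_i^*}{2\,n_i!\,h_{\Gamma,i}}\Big(V_{N,i}-\theta_0-\frac{\Gamma_i^*-1}{\Gamma_i^*+1}\,|V_{N,i}-\theta_0|\Big).
\end{equation}

\begin{theorem}\label{thm3}
Suppose that $\theta=\theta_0$, that model \eqref{eq:model} holds with any $\bu$, and that the $X_i$ in \eqref{eq:XN} satisfy Conditions~\ref{c1} and~\ref{c2}. Then $\limsup P_{\bu}(\overline p_N\le\alpha)\le\alpha$ for every $\alpha\in(0,1/2]$.
\end{theorem}

For the second test, let $\Gamma_i^p=\max_{\pi,\pi',\bu}p_{i\pi}/p_{i\pi'}$ and $\rho_i=(\Gamma_i^p-1)/(\Gamma_i^p+1)$. Let $V_C$ and $\overline p_C$ be given by \eqref{eq:stat} with
\begin{equation}\label{eq:XC}
X_i=\frac{n_i}N\big(V_{N,i}-\theta_0-\rho_i|V_{N,i}-\theta_0|\big).
\end{equation}
The following restriction is Condition~1 of \citet{zhang2024}.

\begin{condition}\label{c4}
With $\bu$ the true confounder, some $\bu'\in[0,1]^N$ satisfies $E_{\bu}V_C\le E_{\bu'}V_C$ and
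\[
\sum_i\frac{n_i}N\rho_iE_{\bu'}|V_{N,i}-\theta_i|\le\sum_i\frac{n_i}N\rho_iE_{\bu'}|V_{N,i}-\theta| .
\]
\end{condition}

\begin{theorem}\label{thm4}
Suppose that $\theta=\theta_0$, that model \eqref{eq:model} and Condition~\ref{c4} hold, and that the $X_i$ in \eqref{eq:XC} satisfy Conditions~\ref{c1} and~\ref{c2}. Then $\limsup P_{\bu}(\overline p_C\le\alpha)\le\alpha$ for every $\alpha\in(0,1/2]$.
\end{theorem}

\begin{remark}
The original Theorems~3 and~4 are stated for all $\alpha\in(0,1)$. Example~\ref{ex2} shows that both fail at every $\alpha>1/2$, even in a paired randomized experiment with bounded outcomes.
\end{remark}

\section{Discussion}

The validity of these procedures does not depend on the limit of the variance estimator. It is enough that the estimator be close to its expectation, and this follows from the three properties of $A$ in Lemma~\ref{lem:eig}. The limits computed in earlier work remain useful for comparing the efficiency of different choices of $Q$, a question we do not address. Of the three corrections, the one concerning weights matters most in practice, since it can affect the type-I error rate at conventional levels.

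\section*{Appendix A: Proofs}

\subsection*{A.1 The General Result}

\begin{proof}[Proof of Lemma~\ref{lem:eig}]
The matrix $A=(MD)^T(MD)$ is positive semidefinite, and $A_{ii}=1$ by the choice of $D$. In the semidefinite order $A\preceq D^2$, so no eigenvalue exceeds $(1-\max_ih_{Q,ii})^{-1}$.

Next, $A$ has the same eigenvalues as $(MD)(MD)^T=MD^2M\succeq M$. Since $M$ is a projection of rank $I-L$, at least $I-L$ of these eigenvalues are at least one. They are all nonnegative and sum to $\operatorname{tr}A=I$, so the largest is at most $I-(I-L-1)=L+1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ratio}]
Because $A_{ii}=1$,
\[
S^2-\tau^2=\Big(\sum_ie_i^2-s^2\Big)+2\Delta,\qquad \Delta=\sum_{i<j}A_{ij}e_ie_j+\sum_i(A\bmm)_ie_i .
\]
By independence, the summands of $\Delta$ have mean zero and are pairwise uncorrelated. In particular $ES^2=\tau^2$, and $\tau\ge s$ because $A\succeq0$. Lemma~\ref{lem:eig} gives $A^2\preceq\kappa A$, and hence $\sum_jA_{ij}^2\le\kappa$ and $\|A\bmm\|^2\le\kappa\,\bmm^TA\bmm$. Therefore
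\[
E\Delta^2=\sum_{i<j}A_{ij}^2\sigma_i^2\sigma_j^2+\sum_i(A\bmm)_i^2\sigma_i^2\le\kappa\,\tau^2\max_i\sigma_i^2 .
\]
Since $\tau\ge s$, Condition~\ref{c2} shows that $\Delta/\tau^2\to0$ in mean square.

It remains to show that $s^{-2}\sum_ie_i^2\to1$ in probability. This is a classical fact due to Raikov \citep[see][]{gnedenko1954}, with the following standard proof. Split each $e_i^2$ according to whether $|e_i|\le\eta s$. The sum of the small parts has variance at most $\eta^2s^4$. The sum of the large parts is nonnegative with mean $s^2\Lambda(\eta)$. So $E|s^{-2}\sum_ie_i^2-1|\le\eta+2\Lambda(\eta)$. Let $I\to\infty$ and then $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
The Lindeberg--Feller theorem \citep[Theorem~27.2]{billingsley1995} states that, for a triangular array of row-wise independent centered variables $e_i$ satisfying Condition~\ref{c1}, the sum $G=s^{-1}\sum_ie_i$ converges in distribution to $N(0,1)$. Here $sG=V-EV$. Fix $\delta\in(0,1)$. By Lemma~\ref{lem:ratio}, we may work on the event
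\[
(1-\delta)s\le S\le(1+\delta)\tau,
\]
whose probability tends to one. Write $\zeta=\Phi^{-1}(1-\alpha)$, so that $\overline p\le\alpha$ means $V\ge\zeta S$.

(a) If $|G|\le(1-\delta)\Phi^{-1}(1-\alpha/2)$, then $|V-EV|\le\Phi^{-1}(1-\alpha/2)S$.

(b) Here $\zeta\ge0$ and $sG\ge V$, so $V\ge\zeta S$ implies $G\ge(1-\delta)\zeta$.

(c) By (b), we may assume $\zeta<0$. Put $c=(1+\delta)|\zeta|$. The $m_i$ have the same sign, so $\bmm^TA\bmm\le\kappa\sum_im_i^2\le\kappa\,|EV|\max_i|m_i|$. By Condition~\ref{c3}, for all large $I$,
\[
\tau\le s+\frac{\bmm^TA\bmm}{2s}\le s+\frac{|EV|}{c}.
\]
Thus $V\ge\zeta S$ implies $sG=V+|EV|\ge-c\tau+|EV|\ge-cs$, that is, $G\ge(1+\delta)\zeta$.

In each case, take probabilities, let $I\to\infty$, and then let $\delta\to0$.
\end{proof}

\subsection*{A.2 The Sharp Null}

\begin{proof}[Proof of Theorem~\ref{thm1}]
By \eqref{eq:model}, $\log(p_{i\pi}/p_{i\pi'})=\gamma\sum_j(z_{i(\pi(j))}-z_{i(\pi'(j))})u_{ij}$. As $0\le u_{ij}\le1$, the true probabilities satisfy \eqref{eq:lp}. Hence $E_{\bu}T_i\le\mu_i^*$, so every $m_i\le0$. Apply parts (b) and (c) of Proposition~\ref{prop}.
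\end{proof}

\subsection*{A.3 The Weak Nulls}

Let $v_{i\pi}$ be the value of $V_{N,i}$ when $\pi_i=\pi$. A fraction $1/n_i$ of the permutations send $j$ to $k$, so
\begin{equation}\label{eq:avg}
\frac1{n_i!}\sum_\pi v_{i\pi}=\theta_i .
\end{equation}
Also, by checking the two signs of $y$,
\begin{equation}\label{eq:id}
y-\frac{g-1}{g+1}|y|=\frac2{1+g}(y_+-g\,y_-)\qquad(g\ge1).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm2}]
By \eqref{eq:avg}, $EV_N=\theta$. Apply Proposition~\ref{prop}(a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm3}]
We use the inverse probability weighting argument of \citet{fogarty2023}. When $\pi_i=\pi$, put $y=v_{i\pi}-\theta_0$. By \eqref{eq:id} and $l_{\Gamma,i}\le p_{i\pi}\le h_{\Gamma,i}$,
\[
X_i=\frac{n_i}{N\,n_i!}\Big(\frac{y_+}{h_{\Gamma,i}}-\frac{y_-}{l_{\Gamma,i}}\Big)\le\frac{n_i}{N\,n_i!}\cdot\frac{v_{i\pi}-\theta_0}{p_{i\pi}} .
\]
Multiply by $p_{i\pi}$ and sum over $\pi$. By \eqref{eq:avg}, $m_i\le(n_i/N)(\theta_i-\theta_0)$, so $EV\le\theta-\theta_0=0$. Apply Proposition~\ref{prop}(b).
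\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm4}]
Let $Y_i=V_{N,i}-\theta_i$. By \eqref{eq:avg}, $\sum_\pi(v_{i\pi}-\theta_i)_+=\sum_\pi(v_{i\pi}-\theta_i)_-$. Under $\bu'$, the largest assignment probability in set $i$ is at most $\Gamma_i^p$ times the smallest, so $E_{\bu'}(Y_i)_+\le\Gamma_i^pE_{\bu'}(Y_i)_-$. By \eqref{eq:id}, this says that $E_{\bu'}(Y_i-\rho_i|Y_i|)\le0$. Condition~\ref{c4} and $\sum_i(n_i/N)\theta_i=\theta=\theta_0$ now give
\[
E_{\bu}V_C\le E_{\bu'}V_C\le\sum_i\frac{n_i}NE_{\bu'}\big(Y_i-\rho_i|Y_i|\big)\le0 .
\]
Apply Proposition~\ref{prop}(b).
\end{proof}

\section*{Appendix B: Why the Corrections Are Needed}

In each example $Q$ is a column of ones, $I$ is even, and each set has one subject at dose $1$ and the rest at dose $0$. For the sharp null, $T_i=\sum_jZ_{ij}R_{ij}$. The outcomes are bounded and Conditions~\ref{c1}--\ref{c3} hold by Remark~\ref{rem:conditions}. As before, $\zeta=\Phi^{-1}(1-\alpha)$.

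\begin{example}[Mixed Weights]\label{ex1}
Fix any $\Gamma\ge1$ and assume $H_F$. Half of the sets are pairs with outcomes $(0,1)$ and confounders $(0,1)$, so that $ET_i=\mu_i^*=\Gamma/(1+\Gamma)$. The others are triples with all outcomes zero, and contribute nothing. In the pairs, $n_i/N=4/(5I)$. The standard error with weights $n_i/N$ is therefore $4/5$ of that with weights $1/I$. Since $\bmm=0$, the latter is ratio-consistent by Lemma~\ref{lem:ratio}. The test with mixed weights described in Remark~\ref{rem:weights} thus has limiting rejection probability $1-\Phi(4\zeta/5)$, which is about $0.094$ at $\alpha=0.05$.
\end{example}

\begin{example}[Weak Nulls at Levels Above One Half]\label{ex2}
Let $\Gamma=1$, and take pairs with control outcomes $(0,1)$ and treatment effect $(-1)^i$ for both subjects in pair $i$. Let $\theta=\theta_0=0$ be the sample average treatment effect. Then $V_{N,i}=(-1)^i\pm1$ with equal probabilities. Both \eqref{eq:XN} and \eqref{eq:XC} reduce to $V_{N,i}/I$, and Condition~\ref{c4} holds because $\rho_i=0$. Here $s^2=1/I$ and $\bmm^TA\bmm=1/(I-1)$, so $V/S$ converges in distribution to $N(0,1/2)$. The rejection probability tends to $1-\Phi(\sqrt2\,\zeta)$, which exceeds $\alpha$ for every $\alpha\in(1/2,1)$.
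\end{example}

\begin{example}[Error Control Versus Numerical Domination]\label{ex3}
Let $\Gamma=2$ and $a_i=1/I$, assume $H_F$, and take triples with outcomes $(-2,0,1)$. By \eqref{eq:lp}, the third subject is at most twice as likely to be treated as the first, so $\mu_i^*\le0$. The confounders $\bu_i=(0,1,1)$ and $\bu_i'=(0,0,1)$ both give $T_i$ mean zero, with variances $6/5$ and $3/2$ respectively. Hence $\mu_i^*=0$.

Suppose that $\bu$ is true. Let $t$ be the observed value of $T=I^{-1}\sum_iT_i$, and let $G=t\sqrt{5I/6}$, which is asymptotically standard normal. By Lemma~\ref{lem:ratio} and the central limit theorem under $\bu'$,
\[
\overline p_F=1-\Phi(G)+o_P(1),\qquad P_{\bu'}(T\ge t)=1-\Phi\big(G\sqrt{4/5}\big)+o(1).
\]
On the event $1\le G\le2$, the second expression exceeds the first by at least a positive constant, up to $o_P(1)$. So $\overline p_F$ need not dominate the worst-case $p$-value numerically, even asymptotically, although it controls the type-I error rate by Theorem~\ref{thm1}.
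\end{example}

\end{document}
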